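# Finding Stationary Points of Gaussian Convolutions of Bounded Functions: The Exact Exponent in Dimension Five and a Sharp Threshold at Dimension Twelve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the convolution of a bounded, possibly discontinuous function $f$ on $\mathbb R^n$ with a Gaussian kernel. We ask how many evaluations of $f$ a randomized algorithm needs to find an $\epsilon$-stationary point of $F$ on a compact convex set. The dimension is fixed, stationarity is measured at the scale of the kernel, and the worst case is taken over $f$, the set, and the kernel width.

With importance sampling, about $\epsilon^{-2}$ evaluations serve a whole neighborhood of one kernel width. Descending through successive neighborhoods costs about $\epsilon^{-3}$. We prove that the exponent 3 is optimal if and only if $n\ge12$, and that the optimal exponent in dimension five is exactly $(7+\sqrt{249})/10$. It is 2 in lower dimensions. For $6\le n\le11$ we give explicit lower bounds and an algorithm whose exponent is below 3 by a very small constant. The exact exponents in these six dimensions remain open.

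**Key words.** Derivative-free optimization; Gaussian smoothing; importance sampling; evaluation complexity; lower bounds

**AMS subject classifications.** 90C15, 90C56, 90C60

## 1. Introduction

We study the cost of computing a stationary point of

$$\min_{x\in C}F(x),\qquad F(x)=\int_{\mathbb R^n}f(y)\,\phi_\sigma(y;x)\,dy, \tag{1.1}$$

where $C$ is nonempty, compact and convex, and $\phi_\sigma(\cdot\,;x)$ is the density of $\mathcal N(x,\sigma^2I)$.

**Assumption 1.** *The function $f$ is Borel measurable and $|f|\le1$. The algorithm knows $C$ and $\sigma$ and may evaluate $f$ anywhere. Only evaluations are counted.*

We use the trust-region criticality measure with radius $\sigma$,

$$\chi(x)=\max\{-\nabla F(x)^Td:\ x+d\in C,\ \|d\|\le\sigma\}.$$

Away from the boundary it equals $\sigma\|\nabla F(x)\|$. Let $N_n(\epsilon)$ be the least $N$ with the following property. For every $C$ and $\sigma$, some randomized algorithm makes at most $N$ evaluations and, for every admissible $f$, returns $x\in C$ with $\chi(x)\le\epsilon$ with probability at least $2/3$.

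### 1.1. Motivation: The Limits of Sample Reuse

Maggiar, Wächter, Dolinskaya, and Staum [10] proposed (1.1) as a model for low-dimensional simulation output with deterministic computational noise. Their method reweights all past evaluations, so that samples drawn near one iterate also serve later ones. They prove almost sure stationarity of limit points, but no rate.

One estimate of $\nabla F$ takes about $\epsilon^{-2}$ evaluations. Ideally, the entire optimization would cost little more. For fixed $C$ and $\sigma$ this is achieved by covering $C$ with local models, at an overhead of order $(1+\operatorname{diam}(C)/\sigma)^n$. However, $\sigma$ is chosen on the scale of the noise, which can be far smaller than $C$. A descent path may then cross $1/\epsilon$ neighborhoods. The question is whether each of them has to be paid for.

### 1.2. Main Result

For $5\le n\le12$ let

$$\alpha_n=\frac{3n-8+\sqrt{(3n-8)^2+8n^2}}{2n},\qquad\text{so that}\quad n\,(2+3\alpha_n-\alpha_n^2)=8\alpha_n. \tag{1.2}$$

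| $n$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_n$ (rounded) | 2.278 | 2.475 | 2.620 | 2.732 | 2.820 | 2.892 | 2.951 | 3 |

**Theorem 1.1.** *Suppose Assumption 1 holds, fix $n$, and let $\epsilon\to0$.*

*(a) If $n\le4$, then $N_n(\epsilon)=\epsilon^{-2+o(1)}$.*

*(b) If $n=5$, then $N_n(\epsilon)=\epsilon^{-(7+\sqrt{249})/10+o(1)}$.*

*(c) If $6\le n\le11$, then $N_n(\epsilon)=\tilde\Omega(\epsilon^{-\alpha_n})$ and $N_n(\epsilon)=O(\epsilon^{-3+c})$ for an absolute constant $c>0$.*

*(d) If $n\ge12$, then $N_n(\epsilon)=\tilde\Theta(\epsilon^{-3})$.*

Thus, from dimension twelve on, no way of placing or weighting samples saves a power of $\epsilon$ over rebuilding the model in each neighborhood. In every smaller dimension such a saving is possible. The hard instances for $n\ge5$ have $\operatorname{diam}(C)/\sigma=\tilde\Theta(1/\epsilon)$.

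### 1.3. Related Work

Nesterov and Spokoiny [12] analyze Gaussian smoothing of Lipschitz functions. Carmon et al. [6] reuse Gaussian samples by reweighting in convex optimization. For policy gradients, Montenegro et al. [11] obtain about $\epsilon^{-2}$ through full reuse, assuming bounded divergence between the policies.

The rate $\epsilon^{-3}$ is familiar from variance reduction [7]. The matching lower bounds [3, 4] use dimensions that grow with $1/\epsilon$, as do the zeroth-order lower bounds of [15].

Fixed dimension has been studied with *exact* oracles [14, 5, 8, 16, 13]. The closest work is by Ou, Paudice, and Wang [13]. For objectives with Lipschitz gradients, they show that gradient descent has the optimal exponent exactly from dimension six on, and they determine the exponent in dimension three. Zhou, Liu, and Suzuki [16] independently proved optimality from dimension seven on. These results do not apply to (1.1), where a rough value of $F$ is much cheaper than an accurate one.

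Several of our tools have precedents.

- Sampling before descending is due to Aldous [2], and its combination with the exploration of a sublevel set appears in [13].
- That paper also treats later iterates as targets for earlier samples and screens boxes before searching them.
- Our localization is related to the trapping argument of [8].
- Hidden paths through nested regions appear in [13, 16], and exits spread over a side wall in [13].
- Resampling the end of a path follows Aaronson [1].

The main new ingredients are an exploration that verifies only part of a sublevel set together with a sampler matched to its cost (Lemmas 3.2 and 3.3), the volume growth argument of Section 3.3, and a construction that hides the path at all accuracies at once.

### 1.4. Notation and Structure of the Paper

The norm $\|\cdot\|$ is Euclidean, and $|A|$ is the cardinality of $A$. Constants may depend on $n$, and a tilde hides logarithmic factors. Lattice points are *neighbors* if their $\infty$-norm distance is one. An *$r$-block* is a set $rz+\{0,\dots,r-1\}^n$ with $z\in\mathbb Z^n$. Adding a variable that $f$ ignores and $C$ fixes at zero shows that

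$$N_n(\epsilon)\le N_{n+1}(\epsilon). \tag{1.3}$$

Section 2 describes the algorithms, and Section 3 analyzes them. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Description of the Algorithms

### 2.1. Local Models and a Lattice Problem

Rescale so that $\sigma=1$, and put $T=\epsilon^{-1}\log^2(1/\epsilon)$. For $z\in\mathbb Z^n$, draw $y_1,\dots,y_M\sim\mathcal N(z,4I)$ and set

$$\hat F_z(x)=\frac1M\sum_{i=1}^M f(y_i)\frac{\phi_1(y_i;x)}{\phi_2(y_i;z)},\qquad x\in z+[-1,2]^n. \tag{2.1}$$

The summands are unbiased. They and their first two derivatives in $x$ are uniformly bounded. Hoeffding's inequality on a grid therefore shows, for $T^{-2}\le\eta\le16$, that $M=O(\eta^{-2}\log T)$ gives uniform error at most $\eta$ in values and gradients, except with probability $T^{-20}$.

Let $C_z=C\cap(z+[0,1]^n)$ and

$$h(z)=\tfrac T4\min_{C_z}(F+1)\ \text{ if }C_z\ne\emptyset,\qquad h(z)=T\ \text{ otherwise}.$$

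A *reading of accuracy $\kappa\le4T$* is a number within $\kappa$ of $h(z)$. We assign it the *price* $\kappa^{-2}$. By minimizing (2.1), one unit of price corresponds to $O(T^2\log T)$ evaluations.

We fix an independent outcome in advance for each $z$ and each power of two $\kappa$, and compute it when first requested. Other accuracies are rounded down. In the analysis, wrong outcomes are replaced by correct ones, so only the algorithm's own draws remain random.

A *failure* is one of the events, identified below, that have conditional probability at most $T^{-20}$. The price of a procedure means its expected price up to the first failure. All our price bounds are $\tilde O(T)$. Aborting at ten times the bound leaves at most $T^4$ readings and opportunities for failure. Hence, with probability at least $0.8$, the run finishes with no failure and no wrong reading.

Call $z$ an *$a$-minimizer* if $h(y)\ge h(z)-a$ for all neighbors $y$.

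**Lemma 2.1.** *Given an $a$-minimizer $z$ with $h(z)\le T/2$, a further $O(T^2\log T)$ evaluations produce $x\in C$ with $\chi(x)\le(8a+7)/T$, except with probability $T^{-20}$.*

*Proof.* Build (2.1) with $\eta=1/T$, and let $x^0$ minimize it on $C_z$. For $x\in C$ with $\|x-x^0\|\le1$ we have $\hat F_z(x)\ge\hat F_z(x^0)-(4a+2)/T$. Minimize $\hat F_z(x)+(4a+3)\|x-x^0\|^2/T$ over these points. The minimizer has $\|x-x^0\|<1$. Its optimality condition gives $-\nabla\hat F_z(x)^Td\le(8a+6)\|d\|/T$ whenever $x+d\in C$. Add the gradient error. ∎

We start from a point with $C_z\ne\emptyset$, never increase $h$, and obtain $a=O(\log T)$. Consequently, **a price of $\tilde O(T^\beta)$ gives $N_n(\epsilon)=\tilde O(\epsilon^{-2-\beta})$.**

A *basic step* reads the current point and its neighbors with accuracy 1. It moves to the lowest reading if that is at least 4 below the current one. The step either lowers $h$ by at least 2 or certifies a 6-minimizer. Repeating it has price $O(T)$, which proves the upper bound in Theorem 1.1(d).

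### 2.2. Localization, Thinning, and Flooding

A *landscape* $u$ is the sum of $h$ and a known function with values in $[0,\infty]$. Every procedure keeps a current point $x$ and never increases $u(x)$.

To *solve* $u$ means to find an $O(\log T)$-minimizer of $u$. To *descend by $H$* means to solve $u$ or to lower $u(x)$ by at least $H$, and to report which. Once a subroutine solves a landscape, all remaining steps on that landscape are skipped.

**Localization with radius $H$.** Add $\|\cdot-x\|_\infty$ to $u$, and set the result to $\infty$ outside the cube of radius $H$ around $x$. Consider an $a$-minimizer of the new landscape with value at most $u(x)$. If it is on the boundary of the cube, it lowers $u$ by at least $H$. Otherwise it is an $(a+1)$-minimizer of $u$. So it suffices to descend by $H$ in the new landscape. We nest localizations only $O(\log T)$ deep.

**Selection with accuracy $\kappa$.** Read some candidate points, and move to the lowest reading if it is more than $2\kappa$ below that of $x$. Afterwards $u(x)$ exceeds the value of the best candidate by at most $4\kappa$.

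**Thinning to size $V$ at depth $k$.** Suppose $u$ is finite at finitely many points. Let $\mu(\lambda)$ be a monotone function of the set $\{u\le\lambda\}$, such as its cardinality. Suppose that, for every $\lambda\le u(x)$, a random *trial* produces a point of this set with probability at least $\mu(\lambda)/U$. Perform $\lceil20(U/V)\log T\rceil$ trials, select with accuracy $k/20$, and descend by $k$. Then

$$\mu(u(x)+k/2)\le V. \tag{2.2}$$

Indeed, let $\lambda^*$ be the least level with $\mu(\lambda^*)>V$, if there is one. If $\lambda^*\le u(x)$, then missing $\{u\le\lambda^*\}$ in all trials is a failure. Barring this, selection gives $u(x)\le\lambda^*+k/5$, and the descent gives (2.2).

**Flooding.** After thinning at depth $k$, say that a point *passes* if its reading of accuracy $k/20$ exceeds that of $x$ by at most $k/10$. Points that pass have $u\le u(x)+k/5$, and all others have $u>u(x)$. Explore the connected component $\Omega$ of $x$ among passing points, and set $u=\infty$ outside it. All outside neighbors of $\Omega$ had $u>u(x)$, so solving the restricted landscape solves the original one.

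**Lemma 2.2.** *Suppose one can descend by $k$ at price $p(k)$. Then a landscape that is finite at no more than $V$ points can be solved at price $2p(k)+\tilde O(\sqrt V/k^2)$.*

*Proof.* Using uniform trials, thin the cardinality to $\sqrt V$ at depth $k$, and flood. Select among all points of $\Omega$ with accuracy $k/20$. A further decrease by $k$ is now impossible, so a second descent solves the landscape. ∎

Call $\beta$ *attainable* if one can descend by any $H\in[1,2T]$ at price $\tilde O(H^\beta)$. Descending by $2T$ solves $h$. Basic steps show that 1 is attainable. If $\beta$ is attainable, Lemma 2.2 with $k=V^{1/(2\beta+4)}$ solves $V$ points at price

$$\tilde O(V^\varphi),\qquad \varphi=\frac{\beta}{2\beta+4}. \tag{2.3}$$

### 2.3. The Algorithm for Dimension Five

Let $n=5$ and $\alpha=\alpha_5$. Suppose that an *old procedure* attains some $\beta\in[\alpha-2,1]$. We construct a new procedure that descends by $H$. For bounded $H$ it uses basic steps. Otherwise, put

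$$d=\tfrac23(\alpha-1),\quad q=\tfrac53(\alpha-1),\quad D=H^d,\quad Q=H^q,\quad \bar V=H^{5-\alpha},\quad L=\lceil H^{1/2}\rceil .$$

We have $d>0.851$, $q>2.129$ and $5-\alpha<2.723$. Since $5\alpha^2-7\alpha-10=0$,

$$D^5=Q^2,\qquad \bar V=Q(H/D)^4,\qquad Q/H^2\le Q^\varphi, \tag{2.4}$$

with equality in the last relation when $\beta=\alpha-2$.

A *face point* is a lattice point with a neighbor in a different $L$-block. Give face points weight $\omega=L$ and all other points weight $\omega=1$. Each block has weight $O(L^5)$.

The algorithm creates a set $S$ whose membership test has price $O(H^{-2})$. Its subroutines take a parameter $V\in[Q,\bar V]$ and rely on the invariants

$$\{u\le u(x)\}\subseteq S,\qquad \omega(S)\le\bar V,\qquad |\{u\le u(x)+D\}|\le V. \tag{2.5}$$

Localizing, restricting, and lowering $u(x)$ all preserve (2.5).

A *cluster* is a connected component of the intersection of $S$ with an $L$-block. Define

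$$\Psi(\lambda)=\sum_{\text{clusters }Z}\min\bigl\{\omega(Z),\ L\,|Z\cap\{u\le\lambda\}|\bigr\}.$$

The two terms represent two ways to get through a cluster. One can explore all of it with cheap membership tests, or read its low points accurately. We will see that small $\Psi$ makes exploration cheap, while large $\Psi$ makes low points easy to sample. The following three operations implement this.

**Screened trial.** Draw a uniform point of the current cube. Discard it if it is not in $S$. Also discard it if its reading of accuracy $D/4$ exceeds that of $x$ by more than $D/2$.

**Cluster trial.** Draw $y$ with probability proportional to $\omega$ from the union of the blocks that meet the current cube. If $y\in S$, do both of the following.

1. Explore the cluster of $y$, stopping if it has more than $L^3$ points. If the exploration finishes, produce $L$ independent uniform points of the cluster.
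2. Draw $L^3$ uniform points from the block of $y$. Produce the first $L$ of them that lie in $S$, or all such points if there are fewer.

**Lazy flooding.** Keep a queue that initially contains $x$. Examine each queued point at most once, and skip points already in $\Omega$. If the point lies in $S$ and passes, then:

1. Add it to $\Omega$ and queue its neighbors.
2. Using membership tests only, *claim* previously unclaimed points of its cluster until their weight reaches $L$ or none remain. The search moves through claimed points at no price.
3. If no unclaimed point remains, add the whole cluster to $\Omega$ and queue its neighbors in other blocks.

At the end, every outside neighbor of $\Omega$ is outside $S$ or did not pass. We may therefore restrict $u$ to $\Omega$, as in ordinary flooding.

**Algorithm 1.**

- **Short$(k,V)$** descends by $k\le H^{3/4}$. If $k\le2V^{1/(2\beta+4)}$, use the old procedure. Otherwise localize with radius $k$. Thin the cardinality to $V^\varphi k^2$ at depth $k/2$, using screened trials and Short$(k/2,V)$. Flood, and solve by (2.3).
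- **Medium$(V)$** descends by $2D$. Localize with radius $2D$. Thin $\Psi$ to $Q$ at depth $H^{3/4}$, using cluster trials and Short$(H^{3/4},V)$. Flood lazily, and solve by (2.3).
- **Long$(G,V)$** descends by $G\in(D,H]$. If $G\le2D$, call Medium$(V)$. Otherwise localize with radius $G$. Thin the cardinality to $V_G=Q(G/D)^4$ at depth $2D$, using screened trials and Medium$(V)$. Call Long$(G/2,V_G)$ twice.
- **Main$(H)$** descends by $H$. Localize with radius $H$. Thin the weight to $\bar V$ at depth $H/2$, using trials proportional to $\omega$ and Main$(H/2)$. Let $S$ be the set of all points that now pass. Call Long$(H,\bar V)$.

By (2.2), the invariants hold at every call. The set $S$ is never enumerated.

### 2.4. The Algorithm for Dimension Eleven

Let $n=11$. Let $K$ be a power of two in $[T^b,2T^b)$, where $b>0$ is a small constant. A *scale* is a power of two in $[K^2,T/K^3]$. The *excess*

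$$e(x,y)=h(y)-h(x)+\|y-x\|_\infty$$

satisfies the triangle inequality and can be read with accuracy $\kappa$ at price $O(\kappa^{-2})$.

To *test* a point $y$ with $\|y-x\|_\infty\le T$ at scale $g$, read $e(x,y)$ with accuracies $\kappa$ that halve from a power of two in $[2T,4T)$ down to $g$. Reject as soon as a reading exceeds $\kappa$. Accept if the final reading is at most $-2g$.

Accepted points have $e\le-g$, and points with $e\le-3g$ are accepted. Surviving accuracy $\kappa$ implies $e\le2\kappa$. Hence the price of a test is $O(\max\{g,e(x,y)\}^{-2})$.

A *$g$-search* has three further parameters: a scale $r\le g$, and powers of two $k\in[1,4T]$ and $c\in[T^{-3},T^{n+1}]$. It repeats the following steps until a point is accepted or its total price would exceed $g/K^2$.

1. Draw $y$ uniformly from the cube $\Lambda$ of radius $K^2g$ around $x$, and read $e(x,y)$ with accuracy $k$.
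2. If the reading is at most $2k$, test independent uniform points of the $r$-block of $y$ at scale $g$, spending at most $c$.

**Algorithm 2.** In iteration $i=0,1,\dots$, consider every scale $g$ for which $g/K^2$ divides $i$. Run each $g$-search $\lceil\log^2T\rceil$ times from $x_i$. If any point is accepted, move to one accepted at the largest scale. Otherwise take a basic step, and stop if it certifies a 6-minimizer.

## 3. Complexity of the Algorithms

### 3.1. Dimensions up to Five

**Lemma 3.1.** *If $n\le4$, every $\beta>0$ is attainable.*

*Proof.* Localize with radius $H$ and apply Lemma 2.2 with $k=H/R$, where $R$ is a constant. This gives $p(H)\le2p(H/R)+\tilde O(R^2)$, so $1/\log_2R$ is attainable. ∎

We now let $n=5$ and analyze Algorithm 1.

**Lemma 3.2.** *In Medium, a cluster trial produces a point with $u\le\lambda$ with probability $\Omega(\Psi(\lambda)/D^5)$. The trials and the selection have total price $\tilde O(Q/H^2)$.*

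*Proof.* Write $A=S\cap\{u\le\lambda\}$. Since $L\le D$, the region from which $y$ is drawn has weight $O(D^5)$. Consider one of its blocks $P$.

Suppose all clusters in $P$ have at most $L^3$ points. Given that $y$ lies in the cluster $Z$, part 1 of the trial succeeds with probability at least $\frac12\min\{1,L|A\cap Z|/|Z|\}$. Multiplying by $\omega(Z)\ge|Z|$ gives at least half the contribution of $Z$ to $\Psi$.

Otherwise $|S\cap P|\ge L^3$. The number of draws in part 2 that lie in $S$ is then binomial with mean at least $L$. With probability at least $1/2$, part 2 yields $L$ independent uniform points of $S\cap P$. Its success probability, multiplied by $\omega(S\cap P)$, is at least

$$\tfrac14\min\{\omega(S\cap P),\ L|A\cap P|\}.$$

This is at least a quarter of the contribution of $P$ to $\Psi$. Summing over blocks proves the first claim.

There are $\tilde O(D^5/Q)=\tilde O(Q)$ trials. In expectation, $\tilde O(\bar V/Q)$ of them have $y\in S$. Each of these uses $O(L^3)$ membership tests and at most $2L$ readings of price $O(L/H^2)$. Finally, $\bar VL^3=O(H^{4.223})=O(Q^2)$. ∎

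**Lemma 3.3.** *In Medium, lazy flooding has price $O(Q/H^2)$ and gives $|\Omega|=O(Q)$.*

*Proof.* Let $p_Z$ be the number of examined points of the cluster $Z$ that pass. These points have $u\le u(x)+H^{3/4}/2$. All but the last claim weight at least $L$, so $(p_Z-1)L\le\omega(Z)$.

Every cluster that is reached, except possibly that of $x$, contains a face point. For such a cluster $\omega(Z)\ge L$, and hence $p_ZL\le2\omega(Z)$. By (2.2),

$$L\sum_Zp_Z\le2\Psi\bigl(u(x)+H^{3/4}/2\bigr)+L=O(Q).$$

The total claimed weight is at most $2L\sum_Zp_Z=O(Q)$. This bounds $|\Omega|$ and the number of membership tests used for claiming. It also shows that $O(Q/L)$ face points are claimed. Thus $O(Q/L)$ points are examined, each at price $O(L/H^2)$. ∎

**Lemma 3.4.** *Short$(k,V)$ and Medium$(V)$ have price $\tilde O(V^\varphi)$.*

*Proof.* A screened trial keeps every point with $u\le u(x)$, and keeps only points with $u\le u(x)+D$. Suppose we thin to size $V'$ at depth $k'$ in a cube of radius $G$. By (2.5), the trials and the selection have price

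$$\tilde O\left(\frac{G^5H^{-2}+\bar VD^{-2}+V(k')^{-2}}{V'}\right). \tag{3.1}$$

Put $B=V^\varphi$, so that $B\ge Q/H^2$. The base case of Short has price $\tilde O(B)$. In every other call, $V'=Bk^2\ge\sqrt V$. The three terms of (3.1) are then $\tilde O(B)$, because

$$\frac{k^3}{H^2}\le H^{1/4}\le B^2,\qquad \frac{\bar V}{D^2}\le H^{1.03}\le\frac{Q^{3/2}}{H^2}\le B^2k^2,\qquad V\le B^2k^4 .$$

Flooding has price $O(V'/k^2)=O(B)$. Since $\varphi\le1/6$ and $k^2\le H^{3/2}\le Q^{5/6}$, we have $V'\le V$. Solving by (2.3) therefore has price $\tilde O(B)$. There are $O(\log T)$ recursive calls, which proves the claim for Short.

The claim for Medium now follows from Lemmas 3.2 and 3.3, (2.3), and (2.4). ∎

**Theorem 3.5.** *For every $\eta>0$, $N_5(\epsilon)=O(\epsilon^{-\alpha_5-\eta})$.*

*Proof.* Consider a call Long$(G,V)$, excluding its two recursive calls. By (3.1) and (2.4), its trials and selection have price $\tilde O((G/D)Q/H^2)$. Moreover $V\le16V_G$ and $4\varphi\le1$. Its call to Medium therefore has price $\tilde O((G/D)Q^\varphi)$.

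There are at most $H/G$ calls with first argument $G$. So Long$(H,\bar V)$ has price $\tilde O((H/D)Q^\varphi)$.

The trials in Main$(H)$ have price $\tilde O(H^3/\bar V)=\tilde O(H^{\alpha-2})$, which is no larger. Main calls itself only once, with $H/2$, and localizations are nested $O(\log T)$ deep. Hence the exponent

$$\Gamma(\beta)=1-d+\frac{q\beta}{2\beta+4}$$

is attainable. The map $\Gamma$ fixes $\alpha-2$, and its slope lies in $(0,0.6)$. Starting from $\beta=1$, finitely many repetitions of the construction bring $\beta$ below $\alpha-2+\eta$. ∎

### 3.2. Dimension Eleven

Let $I=\lfloor T/K\rfloor$. The first $I$ iterations of Algorithm 2 have price $\tilde O(T/K)$. We show that, barring failure, the algorithm stops within them. In this subsection $\lesssim$ hides factors $K^{O(1)}$ with an absolute exponent, and $T$ is large.

Call $x$ *$g$-stalled* if every $g$-search from $x$ accepts with probability below $1/2$. If all repetitions at scale $g$ are unsuccessful at a point that is not $g$-stalled, we count a failure. For an $r$-block $P$, let

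$$M(x,P)=\sum_{y\in P}\max\{r,e(x,y)\}^{-2}.$$

**Lemma 3.6.** *Let $x$ be $g$-stalled, and let $r,k$ be admissible search parameters. Suppose that each of $m\ge1$ distinct $r$-blocks $P\subseteq\Lambda$*

- *contains at least $a\ge1$ points with $e(x,y)\le-3g$,*
- *contains at least $v\ge1$ points with $e(x,y)\le k$, and*
- *satisfies $M(x,P)\le M$.*

*With $Y=\{y\in\Lambda:e(x,y)\le3k\}$, we have*

$$gmv\lesssim g^nk^{-2}+|Y|\,M/a .$$

*Proof.* We may take $M$ to be the largest $M(x,P)$. By Wald's identity, testing uniform points of one of these blocks finds an accepted point at expected price $O(M/a)$. Choose $c=\Theta(M/a)$ so that step 2 succeeds in each of these blocks with probability at least $3/4$.

Only points of $Y$ trigger step 2, and at least $mv$ points of the given blocks do. The expected price up to and including the first draw of such a point is

$$O\bigl((|\Lambda|k^{-2}+|Y|c)/(mv)\bigr).$$

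If the budget $g/K^2$ were at least four times this expectation, the search would succeed with probability at least $1/2$. ∎

Suppose that $x_0,\dots,x_I$ are generated without failure. Every move has $e(x_i,x_{i+1})\le-1$. Hence the iterates are distinct, their path has $\infty$-norm length at most $T$, and

$$e(x_i,x_j)\le-(j-i)\qquad(i\le j).$$

Call $j\in[I/2,I]$ *good* if $h(x_{j-B})-h(x_j)\le K^{3/2}B$ for every power of two $B\in[1,I/2]$. For fixed $B$, these differences sum over $j$ to at most $BT$. So each $B$ excludes at most $T/K^{3/2}$ indices, and at least $I/4$ indices are good.

Let $j$ be good and let $g$ be a scale. The $g$-searches are run in $4K^2$ of the iterations $i\in[j-8g,j-4g)$. Each success lowers $h$ by at least $g$, whereas the total decrease is at most $8K^{3/2}g$. One of these iterates is therefore $g$-stalled. Denoting it by $x(j,g)$, we have

$$\|x(j,g)-x_j\|_\infty\le h(x(j,g))-h(x_j)\le\tfrac12K^2g,\qquad e(x(j,g),x_{j'})\le-4g\quad(j'\ge j). \tag{3.2}$$

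Define

$$W(r)=\{y:\ \|y-x_j\|_\infty\le r\text{ and }e(x_j,y)\le r\text{ for some good }j\}.$$

Then $|W(r)|\ge I/4$. By the bound on the path length, $W(r)$ meets $O(T/g)$ of the $g$-blocks whenever $r\le g\le T$.

The points of $W(r)$ are targets that stalled searches did not find. The next lemma shows that they must have been concealed by many more points at a higher level.

**Lemma 3.7.** *Let $r$ and $g\ge2r$ be scales. There is a power of two $k\ge r$ such that, with $r'=K^3\max\{k,g\}$,*

$$k^2r|W(r)|\lesssim\min\{Tr^{n-1},\,|W(r')|\}, \tag{3.3}$$

*and*

$$k^2g|W(r)|\lesssim|W(r')|\qquad\text{or}\qquad k^4r|W(r)|\lesssim Tg^{n-2}. \tag{3.4}$$

*Proof.* For a block $P$ of either size that meets $W(r)$, let $j(P)$ be the first good index that places a point of $P$ in $W(r)$.

Let $P$ be such an $r$-block, contained in the $g$-block $\Pi$. Put

$$a_P=|P\cap W(r)|,\qquad x_P=x(j(P),r),\qquad x_\Pi=x(j(\Pi),g).$$

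By (3.2), $P$ and $\Pi$ lie in the search cubes of $x_P$ and $x_\Pi$, respectively. Every $y\in P\cap W(r)$ satisfies $e(x_P,y)\le-3r$ and $e(x_\Pi,y)\le-3g$.

Apply Lemma 3.6 at $x_P$ with search scale $r$, the single block $P$, $k\in[2T,4T)$, and $v=r^n$. Since $M(x_P,P)/a_P\ge T^{-2}$, it gives $M(x_P,P)\gtrsim ra_P$.

The iterate $x_\Pi$ precedes $x_P$, because $j(\Pi)-4g\le j(P)-8r$. Thus $e(x_\Pi,\cdot)\le e(x_P,\cdot)$.

Let $k_P$ be a power of two in $[r,4T]$ that maximizes $|\{y\in P:e(x_\Pi,y)\le k\}|/k^2$, and let $v_P$ be the corresponding cardinality. Grouping the points of $P$ dyadically by excess gives

$$v_P/k_P^2\gtrsim M(x_\Pi,P)\ge M(x_P,P)\gtrsim ra_P. \tag{3.5}$$

By the pigeonhole principle, there is a family $\mathcal P$ of these blocks with $k_P=k$, $a_P\in[a,2a)$, $v_P\in[v,2v)$, and $|\mathcal P|a\gtrsim|W(r)|$. By (3.5),

$$k^2r|W(r)|\lesssim|\mathcal P|v\lesssim Tr^{n-1}. \tag{3.6}$$

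For each $\Pi$ containing a member of $\mathcal P$, let $Y_\Pi$ be the set $Y$ of Lemma 3.6 at $x_\Pi$. By (3.2), $Y_\Pi\subseteq W(r')$. Since $Y_\Pi$ lies within distance $2K^2g$ of $\Pi$, each point belongs to $O(K^{2n})$ of these sets. Therefore

$$|\mathcal P|v\le\sum_\Pi|Y_\Pi|\lesssim|W(r')| .$$

Together with (3.6), this proves (3.3).

Finally, apply Lemma 3.6 at $x_\Pi$ to the members of $\mathcal P$ in $\Pi$, with $M\lesssim v/k^2$. Summing over the $O(T/g)$ blocks $\Pi$ gives

$$g|\mathcal P|v\lesssim Tg^{n-1}k^{-2}+|W(r')|\frac{v}{k^2a}.$$

If the second term dominates, we obtain the first alternative in (3.4). Otherwise (3.6) gives the second. ∎

**Theorem 3.8.** *There is $c>0$ such that $N_n(\epsilon)=O(\epsilon^{-3+c})$ for all $n\le11$.*

*Proof.* By (1.3), it suffices to treat $n=11$ and to contradict the existence of $x_0,\dots,x_I$.

Put $\delta=5^{-242}$. For a scale $r\in[T^\delta,T^{1/2}]$, apply Lemma 3.7 with $g\in[r^{4/3},2r^{4/3})$. Write

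$$|W(r)|=Tr^a,\qquad |W(r')|=T(r')^{a'},\qquad k=r^t,\quad t\ge1.$$

The following inequalities hold up to additive errors $O(b/\delta)$. We have $a\ge0$, and (3.3) gives $2t\le9-a$. In particular, $a\le7$ and $t\le9/2$.

If $t\le4/3$, then (3.3) gives $a'\ge\frac34(a+3)\ge a+\frac12$.

If $t>4/3$ and the first alternative in (3.4) holds, then

$$a'-a\ge2+\frac{a+4/3}{t}-a\ge\frac{a^2-9a+62/3}{9-a}\ge\frac5{108}.$$

If $t>4/3$ and the second alternative holds, then $4t\le11-a$, and (3.3) gives

$$a'-a\ge2+\frac{a+1}{t}-a\ge\frac{a^2-9a+26}{11-a}\ge\frac12 .$$

Choose $b$ so small that, including the errors, $a'\ge a+1/30$ and $r'\le r^5$ in all cases. Start with $r\in[T^\delta,2T^\delta)$ and replace $r$ by $r'$ 240 times. All these scales remain below $T^{1/2}$. The last exponent is at least $8-O(b/\delta)$, contradicting $a\le7+O(b/\delta)$.

The price is therefore $\tilde O(T^{1-b})$, and any $c<b$ works. ∎

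## 4. Lower Bounds

### 4.1. A Testing Inequality

Fix $C$ and $\sigma$. An *instance* $X$ consists of an almost everywhere continuous function $p_X:\mathbb R^n\to[-\frac12,\frac12]$ and a set $E_X$. The set contains every point of $C$ at which the Gaussian convolution of $p_X$ has criticality at most $2\epsilon$.

The next lemma is a noisy counterpart of the adversary bound in [1]. Its hypothesis involves only the positive part of the difference between two instances.

**Lemma 4.1.** *Let $(X,Y)$ be an exchangeable pair of random instances with $\mathbb P[E_X\cap E_Y=\emptyset]\ge0.9$. Suppose that, for all $X$ and $x$,*

$$\mathbb E\bigl[(p_X(x)-p_Y(x))_+^2\mid X\bigr]\le\Delta .$$

*Then $N_n(\epsilon)\ge1/(200\Delta)$.*

*Proof.* Partition $\mathbb R^n$ into small cubes. On each cube, let $f$ be an independent sign whose mean is the value of $p_X$ at the center. Every realization is a deterministic function satisfying Assumption 1.

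As the cubes shrink, $\nabla F(x)$ converges in probability to the gradient of the convolution of $p_X$, because its bias and variance vanish. The convergence is uniform on $C$, since all these gradients have a common Lipschitz constant.

An algorithm for (1.1) with $N$ evaluations therefore finds a point of $E_X$ with average probability at least $0.6$. It can be simulated with $N$ adaptive queries that return independent signs with mean $p_X$.

Fix its internal randomness. Let $P,P'$ be the laws of the first $i$ answers under $X,Y$, and put $A_i=\sum PP'/(P+P')$. Then $A_0=1/2$.

Consider a history after which the next query is $x$. Let $a_\pm,a'_\pm\ge1/4$ be the two answer distributions, and let $\vartheta=P/(P+P')$. The query multiplies the term of this history by

$$\sum_\pm\frac{a_\pm a'_\pm}{\vartheta a_\pm+(1-\vartheta)a'_\pm}
=1-\sum_\pm\frac{\vartheta(1-\vartheta)(a_\pm-a'_\pm)^2}{\vartheta a_\pm+(1-\vartheta)a'_\pm}
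\ge1-\tfrac12(p_X(x)-p_Y(x))^2 .$$

Since $PP'/(P+P')\le\min\{P,P'\}$,

$$A_i-A_{i+1}\le\tfrac12\sum\bigl[P\,(p_X-p_Y)_+^2+P'\,(p_Y-p_X)_+^2\bigr].$$

By exchangeability, the expectation of the right side is at most $\Delta$.

Let $\mathrm{TV}$ be the total variation distance between the laws of all $N$ answers. The Cauchy–Schwarz inequality gives $\frac12-A_N\ge\frac12\mathrm{TV}^2$. When $E_X$ and $E_Y$ are disjoint, the two success probabilities sum to at most $1+\mathrm{TV}$. Hence $\mathbb E\,\mathrm{TV}\ge0.1$, and $N\Delta\ge1/200$. ∎

For example, take $n=\sigma=1$ and $C=[-1,1]$. Let $(p_X,p_Y)$ be the functions $\pm5\epsilon\operatorname{sign}(\cdot)$ in random order, with sets $[-1,0)$ and $(0,1]$, respectively. Together with (1.3), this gives

$$N_n(\epsilon)=\Omega(\epsilon^{-2})\qquad\text{for all }n. \tag{4.1}$$

### 4.2. Construction of the Instances

Fix $5\le n\le12$, and write points as $(t,y)\in\mathbb R\times\mathbb R^s$ with $s=n-1$. We call $t$ time. The objective will decrease forward in time inside a thin pipe around a random path $\gamma(t)$, and backward in time elsewhere. Nested rooms keep the pipe only slightly below its surroundings.

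Put $\alpha=\alpha_n$, $\beta=\alpha-2$, $\lambda=1+\alpha/2$, and $d=4\alpha/n$. Equation (1.2) gives

$$1\le d<2,\qquad \lambda-d=\beta(\lambda-1),\qquad \beta+2\lambda=2\alpha,\qquad (2\alpha-1)\lambda=\lambda+(s-1)d .$$

Let $T$ be large. Choose $L_0$ between a sufficiently large constant and its $\lambda$th power so that the sequence $L_{j+1}=L_j^\lambda$ reaches $L_J=T$. Then $J=O(\log\log T)$. Define

$$Q_j=L_j^{2\alpha},\qquad D_j=100L_j^d,\qquad m_j=\Bigl\lfloor\frac{L_{j+1}}{2D_j}\Bigr\rfloor,\qquad B_j=\prod_{i<j}m_i,$$

$$w_j=(Q_j/L_j)^{1/s},\qquad \ell_j=\max\{L_j,Q_j^{1/s}\},\qquad W_j=(Q_j/\ell_j)^{1/(s-1)} .$$

Comparing exponents yields $B_j\le L_j^\beta$, $B_J=\tilde\Omega(T^\beta)$, and

$$w_j\le L_j,\qquad w_j\le W_j\le\ell_j\le D_j/100,\qquad D_j\le w_{j+1}, \tag{4.2}$$

$$B_jL_{j+1}^2\le Q_j,\qquad Q_j^2\le D_j^n,\qquad m_jD_j^s=O(w_{j+1}^s),\qquad B_jL_j^2\le w_j^{s-1}. \tag{4.3}$$

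The last inequality uses $s\ge4$ and $\alpha\le\frac34(2\alpha-1)$.

Let $\theta=1/100$. A *unit of level $j$* is a random path of duration $4\ell_j$. In coordinates in which it starts at the origin, it has three parts. All random variables below are independent.

1. **Slots.** If $j\ge1$, the unit begins with $m_{j-1}$ slots of duration $D=D_{j-1}$. Draw $\xi_i$ uniformly from $[-\theta D,\theta D]^s$. Obtain $c_i$ by folding $\xi_1+\dots+\xi_i$ into $[-\theta w_j,\theta w_j]^s$ through reflections.

   In slot $i$, the path moves linearly to $c_i$ during the second quarter. It starts a unit of level $j-1$ at a uniform time in the third quarter. At all other times before $L_j/2$ it rests. A unit of level zero rests until $L_0/2$.

2. **Return.** Draw $\zeta$ uniformly from $[-1,1]^{s-1}$. During $[L_j/2,L_j]$, the path moves linearly to $(\theta w_j\zeta,0)$.

3. **Tail.** Draw $\tau$ uniformly from $[2\ell_j,3\ell_j]$. For $L_j\le t\le4\ell_j$, put
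$$\gamma(t)=\bigl(r(t)\zeta,\ \theta(t-\tau)_+\bigr).$$
   Here $r$ increases linearly from $\theta w_j$ at time $L_j$ to $\theta W_j$ at time $2\ell_j$, and is constant afterwards.

The total displacement of a unit is uniform on a box of volume $\Theta(Q_j)$.

The *room* of the unit is the union of a *core* and a thin *plate*:

$$\{t\le L_j,\ \|y\|_\infty\le\min\{t,w_j\}\}\ \cup\ \{t\le4\ell_j,\ \|y\|_\infty\le\min\{t,W_j\},\ |y_s|\le3\}.$$

It has volume $O(Q_j)$, and its *apex* is the starting point of the unit. The plate offers about $Q_j$ possible exits without increasing the order of this volume.

The complete path consists of the slots and return of a unit of level $J$, called the *root*. Extend it by constants outside $[0,T]$. The root has no room, and we set

$$C=\{\|y\|_\infty\le t\le T\}.$$

Let $\rho=\|y-\gamma(t)\|_\infty$, and call $\{\rho\le1\}$ the *pipe*. Define $g$ as the minimum of the following functions, each taken to be $+\infty$ outside its domain:

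- $t+101$ on $\mathbb R^n$;
- $t-2t_R+101$ on each room $R$, where $t_R$ is the time of its apex;
- $-t+200(\rho-\frac12)_+$ on the pipe.

Finally, let $p$ be $g/(4T)$ clipped to $[-\frac12,\frac12]$, and let $\sigma=1/\log T$.

We record three geometric facts. They follow from (4.2), from $\|c_i\|_\infty\le\theta\min\{iD,w_j\}$, and from the fact that a unit of level $j-1$ has duration at most $D/25$ and lateral extent at most $D/100$.

**(G1)** The path is $\frac12$-Lipschitz in the $\infty$-norm.

**(G2)** Each room lies at distance at least one inside the core of its parent, or inside $C$ if its parent is the root. Rooms that are not nested are at least one apart.

**(G3)** The pipe comes within $1/10$ of the boundary of a room in only two places. One is near the apex, from which $\gamma$ initially rests. The other is at the face $y_s=3$ of the plate, where $\gamma'$ is $\theta$ times the last coordinate vector. The pipe approaches the lateral boundary of $C$ only near the origin.

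### 4.3. Location of the Stationary Points

**Lemma 4.2.** *For large $T$, the convolution of $p$ has criticality at least $\sigma/(20\sqrt n\,T)$ at every point of $C$ outside $E=\{\|y-\gamma(T)\|_\infty\le1\}$.*

*Proof.* Fix $x=(t,y)\in C\setminus E$, and let $U$ be the cube of radius $1/100$ around $x$. We find $v$ with $\|v\|_\infty\le1$ and $x+v/100\in C$ such that

$$g(x'+av)\le g(x')-a/4\qquad\text{whenever }a\ge0\text{ and }x',x'+av\in U. \tag{4.4}$$

For $z\in\mathbb R^s$, let $\operatorname{sg}(z)_i$ be the sign of $z_i$ if $|z_i|\ge1/4$, and zero otherwise.

Suppose first that $\rho(x)\le3/4$. Then the pipe function equals $g$ on $U$. Take $v=(1,-\operatorname{sg}(y-\gamma(t)))$. By (G1), $\rho$ decreases along $v$ wherever $\rho\ge1/2$, so (4.4) holds. Since $x\notin E$, we have $t\le T-1/100$. Feasibility follows from (G3).

Now suppose that $\rho(x)>3/4$. It suffices to verify (4.4) for each function in the minimum, including that moving along $v$ within $U$ never leaves its domain. By (G2), $U$ meets at most one room boundary or the lateral boundary of $C$. There are three cases.

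*No such boundary meets $U$.* Take $v=(-\frac14,-\operatorname{sg}(y-\gamma(t)))$. Then $\rho$ decreases at rate at least $7/8$, so the pipe function satisfies (4.4). All other finite functions decrease at rate $1/4$.

*The cube $U$ meets both the pipe and the exit face of a plate.* Take $v=(-1,v')$, where $v'$ is $-\operatorname{sg}(y-\gamma(t))$ with its last coordinate replaced by zero if it is positive. This direction does not leave the plate.

Along $v$, the quantity $y_s-\gamma_s(t)$ has derivative $v'_s+\theta$. So every coordinate attaining $\rho$ decreases in absolute value at rate at least $\theta$. The pipe function has derivative at most $1-200\theta=-1$, and the other functions have derivative $-1$.

*The cube $U$ meets such a boundary in any other way.* Let $(t_R,c)$ be the corresponding apex, and take $v=(-\frac14,-\operatorname{sg}(y-c))$. Since $\rho(x)>3/4$, we have $t-t_R>0.4$.

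No $|y_i-c_i|$ increases along $v$. Any coordinate that can reach the conical boundary within $U$ decreases in absolute value at rate one. Hence $v$ leaves neither the core nor the plate, nor $C$. By (G3), either the pipe misses $U$ or $\gamma=c$ there. In the latter situation the calculation from the first case applies.

In all three cases time decreases along $v$, and the step is feasible. This proves (4.4).

Let $G$ be the convolution of $4Tp$. The latter function is bounded by $2T$ and agrees with $g$ on $U$. Let $Z\sim\mathcal N(0,I)$, and let $Z'$ be its reflection in $v^\perp$. Then

$$v^T\nabla G(x)=\frac{4T}{2\sigma}\,\mathbb E\bigl[(p(x+\sigma Z)-p(x+\sigma Z'))\,v^TZ\bigr].$$

We have $Z-Z'=2(v^TZ)v/\|v\|^2$. By (4.4), the event $\sigma\|Z\|\le1/100$ contributes at most $-1/4+o(1)$. Its complement contributes $o(1)$, since $\sigma=1/\log T$. Thus $v^T\nabla G(x)\le-1/5$, and the feasible step $\sigma v/\sqrt n$ gives the claim. ∎

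### 4.4. The Information in One Evaluation

Order the random variables of an instance $X$ chronologically. Call the starts of its $B_J$ units of level zero *checkpoints*. Choose a checkpoint uniformly, and obtain $Y$ by resampling all variables after it.

The pair $(X,Y)$ is exchangeable. The variable $\zeta$ of the root is always resampled, so $E_X$ and $E_Y$ are disjoint with probability $1-O(w_J^{1-s})$.

**Lemma 4.3.** *For all $X$ and $x$,*

$$\mathbb E\bigl[(p_X(x)-p_Y(x))_+^2\mid X\bigr]=O\bigl(J/(B_JT^2)\bigr).$$

*Proof.* Fix $X$ and $x=(t,y)$. Call $4T(p_X(x)-p_Y(x))_+$ the *gap*. We show that the expected squared gaps, summed over all checkpoints, total $O(J)$.

The gap vanishes if $t$ precedes the checkpoint. Otherwise it is positive only if $x$ is *hit*, meaning that $x$ lies in the pipe of $Y$ or in a room of $Y$ that starts after the checkpoint. The gap is always $O(T)$. If $x$ lies in a room $R$ common to $X$ and $Y$, it is at most $2(t-t_R)+101$.

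Assign each checkpoint before $t$ to the smallest unit containing both it and the time $t$, regarding the root as lasting forever. At most one unit of each level contains $t$. It therefore suffices to bound the contribution of one unit by $O(1)$.

A unit of level zero has one checkpoint. Its gap is $O(L_1)=O(1)$, because the pipe lies in the parent's core. Now consider a unit of level $j\ge1$, with coordinates centered at its apex.

*The slots.* Write $D,Q,m$ for $D_{j-1},Q_{j-1},m_{j-1}$. Let $e_i$ be the displacement of the unit in slot $i$. Any hit lies in the common core, or in $C$ for the root, so the gap is $O(L_j)$. Each slot has $B_{j-1}$ checkpoints. By (4.3), it suffices to show that the hitting probabilities, summed over the slot $i$ of the checkpoint, total $O(1/Q)$.

A sum of $l$ uniform variables on $[-\theta D,\theta D]$ has a unimodal density bounded by $O(1/(D\sqrt l))$. After folding, the bound is $O(1/(D\sqrt l)+1/w_j)$. Hence, given the variables up to the checkpoint, $c_{i+l}$ has density at most

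$$\pi(l)=O\bigl((D\sqrt l)^{-s}+w_j^{-s}\bigr).$$

By (4.3),

$$\sum_{l=1}^m\pi(l)=O(D^{-s})=O(1/Q). \tag{4.5}$$

Let $t$ lie in slot $i'$. If $i'=i$, the checkpoint's unit of level $j-1$ has ended, and $\gamma_Y(t)=c_i+e_i$. Since $e_i$ is resampled, the hitting probability is $O(1/Q)$.

Suppose $i'>i$. The rooms and pipe of the unit in slot $i'$ occupy volume $O(Q)$. Their shape is independent of its apex, which has density $O(\pi(i'-i)/D)$ in $\mathbb R^n$. By (4.5), the probabilities of hitting them total $O(Q/D^n)=O(1/Q)$.

At the other times in this slot, $\gamma_Y(t)$ is $c_{i'}$, or $c_{i'}+e_{i'}$, or a fixed convex combination of $c_{i'-1}+e_{i'-1}$ and $c_{i'}$. Given $\xi_1,\dots,\xi_{i'-1}$, each of these has density $O(1/Q)$ and lies within $D$ of $c_{i'-1}$. The hitting probability is therefore $O(1/Q)$ when $i=i'-1$, and $O(D^s\pi(i'-1-i)/Q)$ for smaller $i$. Again the total is $O(1/Q)$.

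The same bound holds from the end of the slots until time $3L_j/4$. There, $\gamma_Y(t)$ is a multiple of $c_m+e_m$, with coefficient at least $1/2$, plus an independent vector. Its density is $O(\pi(m-i))$ for $i<m$ and $O(1/Q)$ for $i=m$.

*The rest of the return.* For $3L_j/4\le t\le L_j$, and for all later times in the root, the variable $\zeta$ makes the hitting probability $O(w_j^{1-s})$. By (4.3), the contribution is $O(B_jL_j^2w_j^{1-s})=O(1)$.

*The tail, inside the plate.* The gap is $O(t)$, so the contribution is $O(B_jt^2r(t)^{1-s})$. For $t\le4L_j$, this is $O(1)$ as in the previous case. For $t>4L_j$, we have $W_j=\ell_j$ and $r(t)\ge\theta t/4$. Since $s\ge4$, the contribution is $O(B_j/t)=O(1)$.

*The tail, outside the plate.* A hit requires $y_s>3$. It confines $\tau$ to an interval of length $O(1)$, and $W_j\zeta$ to a cube of side $O(1)$. Its probability is therefore $O(1/Q_j)$. The point lies in the parent's core, or in $C$, so the contribution is $O(B_jL_{j+1}^2/Q_j)=O(1)$. ∎

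**Theorem 4.4.** *For $5\le n\le12$, $N_n(\epsilon)=\tilde\Omega(\epsilon^{-\alpha_n})$.*

*Proof.* Choose $T$ so that $\epsilon=1/(50\sqrt n\,T\log T)$. By Lemmas 4.2 and 4.3, Lemma 4.1 applies and gives

$$N_n(\epsilon)=\Omega(B_JT^2/J)=\tilde\Omega(T^{\alpha_n}).\qquad∎$$

*Proof of Theorem 1.1.* Part (a) follows from Lemma 3.1 and (4.1). Part (b) follows from Theorems 3.5 and 4.4, and part (c) from Theorems 3.8 and 4.4. For part (d), combine the basic steps of Section 2.1 with Theorem 4.4, the value $\alpha_{12}=3$, and (1.3). ∎

## 5. Concluding Remarks

For Gaussian convolutions of bounded functions, the worst-case cost of finding a stationary point changes with the dimension. Up to dimension four it has the same exponent as one gradient estimate. In dimension five it has the exponent $(7+\sqrt{249})/10$. It reaches the exponent of neighborhood-by-neighborhood descent exactly at dimension twelve. The lower bounds allow arbitrary adaptive evaluations of a deterministic function, so they cover all importance sampling and regression weights, including the mixture weights discussed in [10].

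We have not determined the exponent for $6\le n\le11$, and we do not claim that $\alpha_n$ is sharp there. The constant $c$ produced by Theorem 3.8 locates the threshold but is far too small to matter in practice. Our implied constants also grow rapidly with $n$, and the work of minimizing the local models is not counted. Closing the six remaining gaps, and bringing the multiscale searches into a practical trust-region method, are the natural next steps.
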